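# A Short Proof of the Optimal Error Rate in the Weighted Stochastic Block Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

Xu, Jog, and Loh showed that the communities of a weighted stochastic block model can be estimated in polynomial time, without knowledge of the edge distributions, with misclustering error $\exp(-(1+o(1))nI/(\beta K))$. Here $I$ is the Rényi divergence of order $1/2$ between those distributions. We give a short proof of this theorem for their algorithm, with three small safeguards that supply properties on which the original proof also relies. A single Cauchy–Schwarz inequality replaces the label-by-label analysis of the refinement step. No bound on the likelihood ratios of the labels is needed, because mistakes in the initial clustering regularize the estimated ratios. One argument covers both regimes of the original theorem, under weaker hypotheses.

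## 1 Introduction

The edges of many networks carry weights, such as correlations or frequencies of contact, and these weights can reveal groups of nodes that the edges alone do not. The weighted version of the stochastic block model (SBM) [6] describes this situation by two distributions: one for pairs of nodes in the same community, and one for all other pairs.

For unweighted graphs, Zhang and Zhou [12] identified the Rényi divergence of order $1/2$ as the exponent of the minimax error. Gao et al. [5] attained this exponent by spectral clustering followed by leave-one-out refinement. Yun and Proutiere [11] and Ariu et al. [1] treated finitely many edge labels with bounded likelihood ratios.

Xu, Jog, and Loh [9, Theorems 4.1 and 4.2] obtained the same exponent for unknown weight densities by discretizing the weights. Their paper and its journal version [10] are the closest to ours, and contain the only proofs of this result that we know. Among later works, Avrachenkov et al. [2] allow general edge distributions but take them as known in their error bounds, while Zhou [13] obtains a sharper bound for binary edges.

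The proof in [9] uses more than twenty auxiliary statements. Many of them bound the likelihood ratio of each label or expand the error exponent in the estimated probabilities. We avoid this work through three observations.

1. The Chernoff bound for an estimated likelihood ratio is controlled by the $\chi^2$ error of the estimates, through one application of Cauchy–Schwarz.
2. Misplaced nodes in the initial clustering are dangerous when the estimated ratio is large. However, the same nodes mix each estimated distribution with the other, which keeps the ratio small enough.
3. One elementary inequality bounds the loss from discretization, whether or not the two densities approach each other.

The first observation is an instance of the Hammersley–Chapman–Robbins argument [4]; see [3] for related work on mismatched likelihood ratio tests. We retain several ideas from [5, 9]: the algorithm, the union bound over clusterings, the division into good and bad bins, and the standard analysis of spectral clustering. All of these steps are proved below. The only substantial result we import is a norm bound for random graphs [7], of the kind that [9] also imports.

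Sections 2 and 3 describe the model and the algorithm, and Section 3.4 lists our departures from the pseudocode of [9]. Section 4 states the theorem, Section 5 reduces it to two propositions, and Section 6 concludes. The appendices contain the remaining proofs. The lower bounds of [9, 10] are separate results, which we do not revisit.

## 2 Model and problem formulation

### 2.1 Model definition

Fix $K\ge2$ and $\beta\ge1$. Let $\sigma_0:[n]\to[K]$ be a clustering in which every community has at least $n/(\beta K)$ nodes.

**Definition 2.1.** In the *weighted SBM*, the weights $A_{uv}=A_{vu}$, $u<v$, are independent. Their law is $\mathsf P=P_0\delta_0+(1-P_0)p(x)\,dx$ if $\sigma_0(u)=\sigma_0(v)$, and $\mathsf Q=Q_0\delta_0+(1-Q_0)q(x)\,dx$ otherwise. The *labeled SBM* is defined in the same way from two distributions $P,Q$ on $\{0,\dots,L\}$.

All these distributions are unknown and may depend on $n$.

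### 2.2 Community estimation

The error of an estimator $\hat\sigma$ is
$$\ell(\hat\sigma,\sigma_0)=\min_{\pi\in S_K}\frac1n\,\#\{u:\hat\sigma(u)\ne\pi(\sigma_0(u))\}.$$
We write $h$ for the Hellinger distance, with $h(\mathsf P,\mathsf Q)^2=\int(\sqrt{d\mathsf P}-\sqrt{d\mathsf Q})^2$, and set
$$I=-2\log\left(1-\tfrac12h(\mathsf P,\mathsf Q)^2\right),\qquad H=\int(\sqrt p-\sqrt q)^2\,dx.$$

## 3 Recovery algorithm

The algorithm uses an integer $L$, two constants $\tilde C$ and $\mu$, and a fixed distribution function $\Phi$ with positive continuous density $\phi$. Positivity and continuity are implicit in [9], whose hypotheses involve $(\log\phi)'$. We write $\Phi\{E\}=\int_E\phi$. Ties are broken by fixed rules, and an undefined step returns a fixed default.

### 3.1 Transformation and discretization

Cut $\mathbb R$ into $L$ intervals, called *bins*, each of $\Phi$-measure $1/L$. Give a pair the label $0$ if its edge is absent, and the label $l$ if its weight lies in the $l$th bin. Then, independently for each pair and with probability $\delta=2(L+1)/n$, replace the label by a uniform element of $\{0,\dots,L\}$.

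Let $X_{uv}$ be the resulting label, and let $G_l$ be the graph of pairs with label $l$. For a clustering $\sigma$ of some of the nodes, let $\hat P(\sigma)$ and $\hat Q(\sigma)$ be the empirical distributions of the labels on its within-cluster and between-cluster pairs.

### 3.2 Initialization

For a graph $G$ with $N$ nodes and average degree $\bar d$, the clustering $\mathrm{Spec}(G)$ is computed as follows.

1. Delete all edges at nodes of degree at least $\tilde C\bar d$. Let $\hat A$ be a best rank-$K$ approximation, in spectral norm, of the resulting adjacency matrix. Identify each node $v$ with the row $\hat A_v$.
2. Call two nodes *close* if their distance is at most $r=(\mu K^2\bar d/N)^{1/2}$. A *candidate* is a node close to at least $N/(\mu K)$ nodes.
3. The first center is the node close to the most nodes. Each of the other $K-1$ centers is the candidate farthest from the set of centers already chosen.
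4. Assign every node to its nearest center.

Call a clustering *balanced* if each of its $K$ clusters has at least $n/(\mu K)$ nodes. For every $l\in\{0,\dots,L\}$ such that $\mathrm{Spec}(G_l)$ is balanced, use that clustering to compute
$$\hat I_l=\frac{(\hat P_l-\hat Q_l)^2}{\hat P_l\vee\hat Q_l},\qquad\text{with }0/0=0.$$
Let $l^*$ maximize $\hat I_l$. For each node $u$, set $\tilde\sigma_u=\mathrm{Spec}(G_{l^*}-u)$.

### 3.3 Refinement and consensus

With $\hat P=\hat P(\tilde\sigma_u)$ and $\hat Q=\hat Q(\tilde\sigma_u)$, extend $\tilde\sigma_u$ to a clustering $\hat\sigma_u$ of $[n]$ by the *vote*
$$\hat\sigma_u(u)=\arg\max_k\sum_{v:\,\tilde\sigma_u(v)=k}\log\frac{\hat P_{X_{uv}}}{\hat Q_{X_{uv}}}.\tag{3.1}$$
The output $\hat\sigma(u)$ is the index of the cluster of $\hat\sigma_1$ that overlaps most with the cluster of $u$ in $\hat\sigma_u$.

### 3.4 Three safeguards

The procedure above is Algorithms 3.1–3.4 of [9], apart from the following points.

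**(i) Noise.** The random relabeling is the authors' own amendment [10, Algorithm 4.2]. Without it, a label carried by exactly one pair puts $\log(0/0)$ into (3.1). This has non-vanishing probability when a bin has mass of order $n^{-2}$. We use the noise only to give every label probability at least $c/n$, so it may be omitted when that already holds.

**(ii) Absent edges.** Label $0$ takes part in the choice of $l^*$. When $P_0,Q_0\to0$, it can carry almost all of the divergence.

**(iii) Balance.** Unbalanced clusterings are ignored in the choice of $l^*$. Proposition B.3 of [9] applies a deviation bound for $\hat Q_l$ to arbitrary clusterings, but the proof of that bound needs order $n^2$ between-cluster pairs. In a dense graph, the bound fails for the clustering that isolates the node of largest degree. The balance test closes this gap.

Remark A.1 gives conditions under which (ii) and (iii) may also be omitted.

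## 4 Analysis of misclustering error

### 4.1 Rate of convergence

**Regularity conditions:**

**R1** For every $\varepsilon>0$ there is $\eta>0$ such that, for all large $n$, we have $\int_E(\sqrt p-\sqrt q)^2\le\varepsilon H$ whenever $\Phi\{E\}\le\eta$.

**R2** The densities are absolutely continuous. For every $\eta>0$ there is $\kappa$ such that, for all large $n$,
$$|p'+q'|\le\kappa(p+q),\qquad |p'-q'|\le\kappa\sqrt H\,(p+q)$$
almost everywhere outside a union of at most $\kappa$ intervals of total $\Phi$-measure at most $\eta$.

**Theorem 4.1.** *Let $\tilde C\ge32\beta K$, and let $\mu\ge2\beta$ be a sufficiently large constant, depending on $\tilde C,\beta,K$. Assume R1 and R2, and suppose that $I\to0$, $L\to\infty$, and $L=o(nI)$. Then there is a sequence $\zeta_n\to0$ such that*
$$\mathbb P\left\{\ell(\hat\sigma,\sigma_0)\le\exp\left(-(1-\zeta_n)\frac{nI}{\beta K}\right)\right\}\to1.$$
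*Moreover, $\mathbb E\,\ell(\hat\sigma,\sigma_0)\le\exp(-(1-\zeta_n)nI/(\beta K))+O(n^{-2})$.*

In particular, recovery is exact with probability tending to one if $\liminf nI/(\beta K\log n)>1$.

### 4.2 Discussion of assumptions

Theorems 4.1 and 4.2 of [9] both require $I\to0$, $L\to\infty$, and at least $L=o(nI)$. We now list the parts of their remaining hypotheses that we need.

In both theorems, $p$ and $q$ are absolutely continuous and bounded, and $(p\vee q)/\phi$ is bounded near infinity, uniformly in $n$. Hence $p\vee q\le C\phi$. Both also provide an interval $R$ and a function $g\ge0$ with $\int_Rg^s\phi\le C$ for a fixed $s>0$. For large $\kappa$, the set $\{g\ge\kappa\}$ is a union of boundedly many intervals. The two cases continue as follows.

* **The case $H=o(1)$** (A1–A4 of [9]). We have $\Phi\{R^c\}=o(H)$, and $p\le\rho q$ on $R$ for a constant $\rho$. With $\alpha^2=\int_R(p-q)^2/q$ and a constant $r\ge4$,
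$$\int_Rq\left|\frac{p-q}{\alpha q}\right|^r\le C,\qquad |q'|\le gq,\qquad |p'-q'|\le\alpha gq.$$
* **The case $H=\Theta(1)$** (A1′–A3′ of [9]). The interval $R$ can be chosen with $\Phi\{R^c\}$ arbitrarily small, and $|p'|\le gp$, $|q'|\le gq$.

**Proposition 4.1.** *In either case, R1 and R2 hold.*

The proof is in Appendix B. Thus Theorem 4.1 covers every model and every choice of $L$ allowed by the two original theorems. It dispenses with their assumptions A0, A5, and A4′, and with the restrictions $L=o(1/H)$ and $L\exp(L^{1/r})=o(nI)$.

## 5 Proof of the main theorem

### 5.1 Recovery on a labeled network

**Proposition 5.1.** *Consider a labeled SBM with $P_l,Q_l\ge c/n$ for all $l$, where $c>0$ is fixed. Put $h=h(P,Q)$ and suppose that $1\le L=o(nh^2)$. Let $\hat\sigma$ be computed as in Sections 3.2 and 3.3, with the constants of Theorem 4.1. Then there is an event $\mathcal G$ such that*
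$$\mathbb P(\mathcal G^c)=O(n^{-2}),\qquad \mathbb E\big[\ell(\hat\sigma,\sigma_0)\mathbf 1_{\mathcal G}\big]\le\exp\left(-(1-o(1))\frac{nh^2}{\beta K}\right).$$

Unlike Proposition 6.1 of [9], this places no further condition on the ratios $P_l/Q_l$. The proof, in Appendix A.1, rests on the next lemma. For a positive probability vector $S$, write $\|x\|_S^2=\sum_lx_l^2/S_l$. Note that $h(R,S)\le\|R-S\|_S$ for every probability vector $R$.

**Lemma 5.1.** *Let $\hat P,\hat Q$ be positive probability vectors, and let $\hat h=h(\hat P,\hat Q)$. For every probability vector $R$,*
$$\sum_lR_l\sqrt{\hat P_l/\hat Q_l}\;\le\;1-\tfrac12\hat h^2+\hat h\,\|R-\hat Q\|_{\hat Q}.$$

*Proof.* Since $\sum_l(R_l-\hat Q_l)=0$, the left side equals
$$\sum_l\sqrt{\hat P_l\hat Q_l}+\sum_l\frac{R_l-\hat Q_l}{\sqrt{\hat Q_l}}\Big(\sqrt{\hat P_l}-\sqrt{\hat Q_l}\Big).$$
The first sum is $1-\hat h^2/2$. Apply Cauchy–Schwarz to the second. □

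### 5.2 Discretization of the divergence

Let $H_L=\sum_B\big((\int_Bp)^{1/2}-(\int_Bq)^{1/2}\big)^2$, where the sum is over the bins.

**Proposition 5.2.** *If R1 and R2 hold and $L\to\infty$, then $H_L=(1-o(1))H$.*

The proof is in Appendix A.2.

### 5.3 Proof of Theorem 4.1

Expanding the square gives
$$h(\mathsf P,\mathsf Q)^2=(\sqrt{P_0}-\sqrt{Q_0})^2+(\sqrt{1-P_0}-\sqrt{1-Q_0})^2+\sqrt{(1-P_0)(1-Q_0)}\,H.$$
This is $(1+o(1))I$ because $I\to0$. Discretization replaces $H$ by $H_L$, so by Proposition 5.2 the value remains $(1+o(1))I$.

The noise moves each label distribution by at most $2\delta$ in $\ell^1$, and hence by at most $\sqrt{2\delta}=o(\sqrt I)$ in Hellinger distance. The final distributions therefore satisfy $h(P,Q)^2=(1+o(1))I$ and $P_l,Q_l\ge2/n$.

Proposition 5.1 now gives $\mathbb E[\ell\,\mathbf 1_{\mathcal G}]\le b_n$, where $b_n=\exp(-(1-o(1))nI/(\beta K))$. Thus $\mathbb E\,\ell\le b_n+O(n^{-2})$, and Markov's inequality gives
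$$\mathbb P\big(\ell>e^{\sqrt{nI}}b_n\big)\le e^{-\sqrt{nI}}+O(n^{-2}).$$
Both claims follow, since $nI\to\infty$. □

## 6 Conclusion

The rate of Xu, Jog, and Loh follows from two facts: binning preserves the Hellinger distance to first order, and any sufficiently accurate initial clustering yields estimates with $\chi^2$ error $o(I)$. Spectral clustering enters only through Lemma C.2, so any routine with that guarantee may replace it. We do not know whether the balance test can be omitted when $nI=O(L\log n)$. That appears to require an understanding of spectral clustering on graphs that carry no signal.

## A Proofs of the propositions in Section 5

### A.1 Proof of Proposition 5.1

Throughout, $n$ is large. All $O(\cdot)$ and $o(\cdot)$ bounds are deterministic and uniform over nodes, labels, and clusterings. Note that $L=o(n)$.

Put $h_l=|\sqrt{P_l}-\sqrt{Q_l}|$ and $h_{\max}=\max_lh_l$, so that
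$$nh_{\max}^2\ge nh^2/(L+1)\to\infty.$$
Call a label *strong* if $h_l\ge h_{\max}/5$.

For a clustering $\sigma$ of $[n]$ or of some $[n]\setminus\{u\}$, let $n\gamma(\sigma)$ be the number of misplaced nodes after the best relabeling of its clusters. Call $\sigma$ *accurate* if $\gamma(\sigma)\le\gamma_n:=(nh_{\max}^2)^{-1/2}$. Each cluster of an accurate $\sigma$ has at least $(1-o(1))n/(\beta K)$ correctly placed nodes, so $\sigma$ is balanced.

**Step 1: The means of the estimates.** Define the mixtures
$$P^{(\lambda)}=(1-\lambda)P+\lambda Q,\qquad Q^{(\lambda)}=(1-\lambda)Q+\lambda P.$$
For a fixed $\sigma$, the means of $\hat P(\sigma)$ and $\hat Q(\sigma)$ are $\bar P=P^{(\lambda_1)}$ and $\bar Q=Q^{(\lambda_2)}$. Here $\lambda_1$ is the fraction of within-cluster pairs that are wrongly joined, and $\lambda_2$ is the fraction of between-cluster pairs that are wrongly separated. If $\sigma$ is accurate, then
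$$\lambda_1\asymp\gamma(\sigma),\qquad\lambda_2\asymp\gamma(\sigma).\tag{A.1}$$
Indeed, both sets of pairs have size of order $n^2$, and every wrong pair contains a misplaced node. Conversely, each misplaced node is wrongly joined to all correctly placed nodes of its cluster. It is also wrongly separated from all correctly placed nodes of its true community.

**Step 2: The event $\mathcal G$.** Let
$$D(\sigma)=\max_l\ \Big|\sqrt{\hat P_l}-\sqrt{\bar P_l}\Big|\vee\Big|\sqrt{\hat Q_l}-\sqrt{\bar Q_l}\Big|.$$
A fixed balanced $\sigma$ has order $n^2$ pairs of each kind. Lemma C.1 therefore gives
$$\mathbb P\big(D(\sigma)>y/\sqrt n\big)\le4(L+1)e^{-c_1y^2n}\qquad(y>0)$$
for a constant $c_1>0$. There are $K^n$ clusterings of $[n]$. The number of accurate clusterings is at most $(n+1)K!\sum_{j\le\gamma_nn}\binom njK^j=e^{o(n)}$. By union bounds, the following hold together with probability $1-O(n^{-2})$:

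* **(a)** $D(\sigma)\le C/\sqrt n$ for every balanced clustering of $[n]$, where $C$ is a large constant;
* **(b)** $D(\sigma)\le\frac12\sqrt{c/n}$ for every accurate clustering;
* **(c)** $\mathrm{Spec}(G_l)$ and $\mathrm{Spec}(G_l-u)$ are accurate for every strong $l$ and every $u$.

For (c), we have applied Lemma C.2 at most $(L+1)(n+1)$ times. Let $\mathcal G$ be the event that (a)–(c) hold.

**Step 3: On $\mathcal G$, the label $l^*$ is strong.** Let $\hat h_l=|\hat P_l^{1/2}-\hat Q_l^{1/2}|$, computed from $\mathrm{Spec}(G_l)$. Then $\hat h_l\le\hat I_l^{1/2}\le2\hat h_l$.

Choose $j$ with $h_j=h_{\max}$. By (c), $\mathrm{Spec}(G_j)$ is accurate, and hence balanced. For this clustering,
$$\Big|\sqrt{\bar P_j}-\sqrt{\bar Q_j}\Big|\ge\frac{(1-\lambda_1-\lambda_2)|P_j-Q_j|}{2\sqrt{P_j\vee Q_j}}\ge\big(\tfrac12-o(1)\big)h_{\max}.$$
By (a), $\hat h_j\ge(\frac12-o(1))h_{\max}$. Since $\hat I_{l^*}\ge\hat I_j$, it follows that $\hat h_{l^*}\ge(\frac14-o(1))h_{\max}$.

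For every clustering, $\bar P_l$ and $\bar Q_l$ lie between $P_l$ and $Q_l$. Thus (a) also gives $\hat h_{l^*}\le h_{l^*}+2C/\sqrt n=h_{l^*}+o(h_{\max})$. Hence $l^*$ is strong.

**Step 4: A single vote.** Fix a node $u$ and a label $j$, and let $\sigma=\mathrm{Spec}(G_j-u)$. Condition on all pairs not containing $u$. This determines $\sigma$, $\hat P$, and $\hat Q$, and leaves the $X_{uv}$ independent with their original laws. Suppose that $\sigma$ is accurate and $D(\sigma)\le\frac12\sqrt{c/n}$. Both properties are determined by the conditioning. Write $\gamma=\gamma(\sigma)$.

Since $\bar Q_l\ge c/n$, we have $\frac12\le(\hat Q_l/\bar Q_l)^{1/2}\le\frac32$ and $|\hat Q_l-\bar Q_l|\le\frac52D(\sigma)\bar Q_l^{1/2}$. Therefore
$$\|\cdot\|_{\hat Q}\le2\|\cdot\|_{\bar Q},\qquad\|\hat Q-\bar Q\|_{\bar Q}^2=O(L/n)=o(h^2).$$
Now let $0\le\lambda\le2\beta K\gamma$. If $\gamma=0$, then $Q^{(\lambda)}=\bar Q$. Otherwise, we use $\bar Q\ge\lambda_2(P+Q)$ and both sides of (A.1) to get
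$$\|Q^{(\lambda)}-\bar Q\|_{\bar Q}^2\le\frac{(\lambda-\lambda_2)^2}{\lambda_2}\sum_l\frac{(P_l-Q_l)^2}{P_l+Q_l}\le O(\gamma)\cdot2h^2=o(h^2).$$
This estimate takes the place of a bound on the likelihood ratios. The same reasoning applies to $P$, so
$$\|Q^{(\lambda)}-\hat Q\|_{\hat Q}+\|P^{(\lambda)}-\hat P\|_{\hat P}=o(h)\qquad\text{for }0\le\lambda\le2\beta K\gamma.\tag{A.2}$$
Taking $\lambda=0$ and using the triangle inequality gives $h(\hat P,\hat Q)=(1+o(1))h$.

Number the clusters $V_1,\dots,V_K$ of $\sigma$ according to its best relabeling, and suppose that $\sigma_0(u)=1$. Put $w_l=(\hat P_l/\hat Q_l)^{1/2}$. If the vote (3.1) based on $\sigma$ is $k\ne1$, then
$$\prod_{v\in V_k}w_{X_{uv}}\prod_{v\in V_1}w_{X_{uv}}^{-1}\ge1.$$
Apply Markov's inequality and independence, and then the AM–GM inequality to the expectations within each cluster. The probability of this event is at most
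$$\Big(\sum_lQ_l^{(\lambda)}w_l\Big)^{|V_k|}\Big(\sum_lP_l^{(\lambda')}w_l^{-1}\Big)^{|V_1|},$$
where $\lambda$ is the fraction of $V_k$ in community $1$, and $\lambda'$ is the fraction of $V_1$ outside community $1$. Both fractions are at most $2\beta K\gamma$.

By Lemma 5.1 and (A.2), each sum is at most $1-(1-o(1))h^2/2$. Each exponent is at least $(1-o(1))n/(\beta K)$. The vote is therefore wrong with conditional probability at most
$$\theta_n=K\exp\left(-(1-o(1))\frac{nh^2}{\beta K}\right).$$

**Step 5: Consensus.** On $\mathcal G$, the suppositions of Step 4 hold for $j=l^*$ and every $u$. Since $l^*$ depends on the edges at $u$, we sum over its possible values:
$$\mathbb P(\mathcal G\text{ holds and the vote of }u\text{ is wrong})\le(L+1)\theta_n.$$

On $\mathcal G$, each $\hat\sigma_u$ agrees with a relabeling $\pi_u\circ\sigma_0$ outside $o(n)$ nodes. If the vote of $u$ is right, its cluster in $\hat\sigma_u$ differs from its true community in $o(n)$ nodes. Consensus then returns $\hat\sigma(u)=\pi_1(\sigma_0(u))$. Hence $\mathbb E[\ell\,\mathbf 1_{\mathcal G}]\le(L+1)\theta_n$. This proves the proposition, because $\log(K(L+1))=o(nh^2)$. □

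**Remark A.1.** Label $0$ may be left out of the choice of $l^*$ if $P_0\vee Q_0$ is bounded away from zero. Indeed, Cauchy–Schwarz gives
$$(P_0\vee Q_0)h_0^2\le(P_0-Q_0)^2\le4\sum_{l\ge1}h_l^2.$$
So $nh_{\max}^2\to\infty$ still holds when the maximum is taken over $l\ge1$.

The balance test may be left out if $L\log n=o(nh^2)$, provided we skip constant clusterings, for which $\hat I_l$ is undefined. At most $K(nK)^j$ clusterings have $j\ge1$ nodes outside their largest cluster, and each has $\Omega(jn)$ pairs of both kinds. Apply Lemma C.1 with $t^2=6j\log n$. With probability $1-O(n^{-2})$, all these clusterings satisfy $D(\sigma)=O(\sqrt{\log n/n})=o(h_{\max})$. This replaces (a) in Step 3.

### A.2 Proof of Proposition 5.2

Cauchy–Schwarz gives $H_L\le H$. For the other direction, put
$$m=p+q,\qquad f=\frac{p-q}{m},\qquad f_B=\frac{\int_B(p-q)}{\int_Bm},\qquad\psi(t)=1-\sqrt{1-t^2},$$
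with $0/0=0$. Then $(\sqrt p-\sqrt q)^2=m\psi(f)$, and the same identity holds for the bin masses. Thus
$$H-H_L=\sum_B\int_Bm\,\big(\psi(f)-\psi(f_B)\big).\tag{A.3}$$
For $a,b\in[-1,1]$, we have
$$\psi(a)-\psi(b)\le|a|\sqrt{2|a|\,|a-b|}.\tag{A.4}$$
This is trivial if $|a|\le|b|$. Otherwise, since $a^2-b^2\le a^2(1-b^2)$,
$$\psi(a)-\psi(b)\le\frac{a^2-b^2}{\sqrt{1-b^2}}\le|a|\sqrt{a^2-b^2}\le|a|\sqrt{2|a|\,|a-b|}.$$

Fix $\varepsilon>0$, take $\eta\le1$ from R1, and apply R2 with $\eta/4$. Call a bin *bad* if it meets an exceptional interval of R2, or one of the two tails of $\mathbb R$ of $\Phi$-measure $\eta/8$. For large $n$, the bad bins have total $\Phi$-measure at most $\eta/2+2(\kappa+2)/L\le\eta$. By R1, they contribute at most $\varepsilon H$ to (A.3).

Every other bin $B$ lies in a fixed compact interval, and so has length $O(1/L)$. Here constants may depend on $\varepsilon$. By R2 and Grönwall's inequality, for all $x,y\in B$,
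$$m(y)=\big(1+O(1/L)\big)m(x),\qquad(p-q)(y)=(p-q)(x)+O(\sqrt H/L)\,m(x).$$
If $m$ vanishes on $B$, the bin contributes nothing. Otherwise, averaging over $y$ gives $|f(x)-f_B|=O(1/L)(|f(x)|+\sqrt H)$. By (A.4),
$$\psi(f)-\psi(f_B)\le O(L^{-1/2})(f^2+H)\quad\text{on }B.$$
Finally, $\int m=2$ and $\int mf^2\le2\int m\psi(f)=2H$. Hence $H-H_L\le(\varepsilon+O(L^{-1/2}))H$. Let $n\to\infty$ and then $\varepsilon\to0$. □

## B Proof of Proposition 4.1

Markov's inequality gives $\Phi\{g\ge\kappa\}\le C\kappa^{-s}+\Phi\{R^c\}$, which can be made arbitrarily small. We take $\{g\ge\kappa\}$ as the exceptional set in R2.

If $H=\Theta(1)$, then R2 follows from $|p'\pm q'|\le g(p+q)$, and R1 follows from $(\sqrt p-\sqrt q)^2\le C\phi$.

If $H=o(1)$, then $p\le\rho q$ on $R$ gives $\alpha^2\le(1+\sqrt\rho)^2H$. Now R2 follows from $|p'-q'|\le\alpha gq$ and $|p'+q'|\le(2+\alpha)gq$. Hölder's inequality gives
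$$\int_E(\sqrt p-\sqrt q)^2\le\int_{E\cap R}\frac{(p-q)^2}{q}+C\Phi\{R^c\}\le C\alpha^2\,\Phi\{E\}^{1-2/r}+o(H),$$
which implies R1. □

## C Supporting lemmas

The first lemma is Chernoff's bound in the square-root form that goes back to Okamoto [8].

**Lemma C.1.** *Let $Y$ be a sum of independent Bernoulli variables, and let $m=\mathbb EY$. For $t>0$, each of the events $\sqrt Y\ge\sqrt m+t$ and $\sqrt Y\le\sqrt m-t$ has probability at most $e^{-t^2}$.*

*Proof.* Chernoff's bound for either tail at $x$ is $\exp(-(x\log(x/m)-x+m))$. Since $\log(x/m)\ge2(1-\sqrt{m/x})$, this is at most $\exp(-(\sqrt x-\sqrt m)^2)$. □

For the second lemma we use the following published result.

**Theorem** (Le, Levina, and Vershynin [7, Theorem 2.1, with $r=4$]). *Let $G$ be the adjacency matrix of a graph on $N$ nodes with independent edges of probabilities $p_{uv}$, and let $d=N\max p_{uv}$. The following holds with probability at least $1-N^{-4}$. If $T$ is obtained by reducing the weights of edges incident to any set of at most $10N/d$ nodes, and $T$ has maximum degree $d'$, then $\|T-\mathbb EG\|\le C(\sqrt d+\sqrt{d'})$, where $C$ is absolute.*

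**Lemma C.2.** *Let $\tilde C,\mu$ be as in Theorem 4.1. Let $G$ be an unweighted SBM on $[n]$ or $[n]\setminus\{u\}$, with communities given by $\sigma_0$. Let its edge probabilities be $a$ within communities and $b$ between them. If $s=n(\sqrt a-\sqrt b)^2$ exceeds a sufficiently large constant, then $\mathrm{Spec}(G)$ misplaces $O(n/s)$ nodes with probability $1-O(n^{-4})$. The constants depend only on $\tilde C,\mu,\beta,K$.*

*Proof.* Let $N$ be the number of nodes, and put $d=N(a\vee b)\ge s/2$.

*Trimming.* Every node has at least $N/(2\beta K)$ potential neighbors both inside and outside its community, so $d/(2\beta K)\le\mathbb E\bar d\le d$. Apply Lemma C.1 to the number of edges, with $t=\sqrt N$. With probability at least $1-2e^{-N}$,
$$d/(4\beta K)\le\bar d\le2d.$$
The trimming threshold then lies between $8d$ and $2\tilde Cd$.

A set of $k=\lceil10N/d\rceil$ nodes of degree at least $8d$ meets at least $4dk$ edges. For a fixed set of $k$ nodes, the mean of this count is at most $dk$. By Lemma C.1, such a set exists with probability at most $2^Ne^{-10N}$. Outside these events, at most $10N/d$ nodes are trimmed, and the theorem above applies to the trimmed matrix $T$.

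*Approximation.* Let $M$ be $\mathbb EG$ with its diagonal entries set to $a$. It has rank at most $K$, so $\|\hat A-M\|\le2\|T-M\|=O(\sqrt d)$. Since $\hat A-M$ has rank at most $2K$,
$$\sum_v\|\hat A_v-M_v\|^2\le C_1d,\tag{C.1}$$
where $C_1$ depends only on $\tilde C$ and $K$.

The rows of $M$ take one value for each community. The squared distance between two different values is at least
$$n(a-b)^2/(\beta K)\ge sd/(\beta KN)=:\Delta^2.$$
The radius $r$ of Section 3.2 satisfies $\mu Kd/(4\beta N)\le r^2\le2\mu K^2d/N$. In particular, $r\le\Delta/10$ for large $s$.

*Rounding.* Call $v$ an *outlier* if $\|\hat A_v-M_v\|>\Delta/10$. By (C.1), there are at most $100C_1\beta KN/s$ outliers, which is less than $N/(\mu K)$ for large $s$. Each candidate is therefore close to a non-outlier, and lies within $\Delta/5$ of a row of $M$.

Again by (C.1), at most $16C_1\beta N/(\mu K)$ nodes have $\|\hat A_v-M_v\|>r/2$. If $\mu\ge64C_1\beta^2$, every community thus contains at least $N/(2\beta K)\ge N/(\mu K)$ nodes within $r/2$ of its row. These nodes are close to one another, so they are candidates.

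The candidates therefore form $K$ nonempty groups, of diameter at most $2\Delta/5$ and at mutual distance at least $3\Delta/5$. The first center is a candidate, and the farthest-point rule picks exactly one center from each group. A non-outlier is within $3\Delta/10$ of the center for its community and at least $7\Delta/10$ from every other center. Hence only outliers are misplaced. □
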